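\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prob}{Problem}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{\Large\bf Converse Uniqueness Theorems for Noncooperative/Mixed Differential Games with Density Constraints and Multidimensional Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}
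\maketitle

\begin{center}
\begin{minipage}{5.6in}
\noindent{\bf Abstract.} Uniqueness of equilibria in games with density constraints is usually derived from a definiteness condition. With finitely many strategies, such a condition is far from necessary. This paper shows that it becomes necessary for broad classes of nonsymmetric affine games whose strategies fill a domain of dimension at least two. Uniqueness is required for all additive costs and all positive values of a local congestion coefficient, while the interaction kernel and the constraints stay fixed. For one market with an analytic kernel of finite rank that depends on at least two strategy variables, uniqueness is equivalent to a weighted monotonicity condition, and to ordinary monotonicity if the row and column spaces of the kernel agree. For a network of markets sharing a smooth, nondegenerate, positive semidefinite graphon, such as the Gaussian, uniqueness is equivalent to Rosen's diagonal condition on each strongly connected component. In dimension one, neither monotonicity nor Rosen's condition is necessary under the remaining hypotheses. When uniqueness fails, an open set of costs has at least three equilibria for all small congestion coefficients, including zero. The results are applied to cooperation within markets, to dynamic Cournot games with production plans, and to ergodic mean field games with trigonometric polynomial couplings.
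\end{minipage}
\end{center}

\section{Introduction}
Let $N=\{1,\dots,n\}$. The strategy set $\Omega$ is either the closure of a bounded connected open set $O\subset\R^d$, or the torus $\Omega=O=\mathbb T^d$. We write:
\begin{itemize}
\item $H=L^2(\Omega)$ and $U=\{v\in H: v\ge0,\ \int_\Omega v=1\}$;
\item $\cM$: the probability measures on $\Omega$, with the weak topology;
\item $\cZ$: the finite signed measures on $\Omega$ of total mass zero;
\item $\ip z\phi=\int\phi\,dz$, summed over components for $n$-tuples, with densities regarded as measures;
\item $(Pz)_i(x)=\sum_{j\in N}\int P_{ij}(x,y)z_j(dy)$ for a \emph{kernel} $P=(P_{ij})$, always assumed continuous on $\Omega\times\Omega$;
\item \emph{analytic}: continuous on $\Omega$ and real analytic in $O$.
\end{itemize}

\citet{GHKY} introduced a dynamic Cournot model in which each of $n$ markets contains a continuum of firms, described by a density over strategies. Competition inside the markets leads to a noncooperative Nash equilibrium (NNE), and cooperation inside them to a mixed Nash equilibrium (MNE). Both equilibria solve variational inequalities. Their uniqueness, stability and computability are obtained there from two definiteness conditions, and Remark 4.1 of that paper asks what can be done when the local term in the price vanishes and these conditions fail.

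With graphon coefficients, the costs in such a game have the form
\begin{equation}\label{cost}
V=\eps u+Pu+Q ,
\end{equation}
where $\eps$ measures local congestion. Definiteness on differences of densities, for every $\eps>0$, means that $P$ is \emph{monotone}: $\ip z{Pz}\ge0$ for $z\in\cZ^n$. This is the hypothesis of \citet{LL} for mean field games and of \citet{HS} for population games. The condition of \citet{Rosen} allows in addition one positive weight for each market. Finite-dimensional theory suggests that these hypotheses are only a convenience. There, uniqueness for all data depends on the signs of principal minors \citep{STW,Robinson,FP}, and for nonsymmetric matrices this is a much weaker requirement. The next example shows that, with a continuum of strategies, the answer depends on their dimension.

\begin{example}\label{ex:intro}
The firms of one market choose a quantity $x\in[1,2]$, and
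$$P(x,y)=xy+3xy^2+x^2y^2 .$$
This kernel is not monotone, but the NNE is unique for every $Q$ and every $\eps>0$. Now let each firm also choose a quality $x'\in[0,1]$, and add the monotone interaction $x'y'$, which does not involve quantities. The new game has at least three NNEs for an open set of costs $Q(x,x')$ and all small $\eps\ge0$. Both claims are verified in Example \ref{ex:one}.
\end{example}

The purpose of this paper is to show that the example reflects a general rigidity. Call a kernel \emph{uniquely solvable} if the NNE is unique for all $Q\in H^n$ and all $\eps>0$. We prove three groups of results.
\begin{itemize}
\item \emph{Kernels of finite rank.} Theorem \ref{thm:one} determines all uniquely solvable analytic kernels of finite rank for one market that depend on at least two strategy variables. They are the kernels that are monotone up to a positive weight function, and the weight is constant if the row and column spaces agree. Theorem \ref{thm:block} treats several markets with invertible diagonal blocks. By Corollary \ref{cor:mfg}, the Lasry--Lions condition is necessary for uniqueness, for all potentials and viscosities, in quadratic ergodic mean field games coupled by a trigonometric polynomial with noncollinear frequencies.
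\item \emph{Kernels of infinite rank.} Let $d\ge2$ and $P_{ij}=M_{ij}K$, where $M$ is any real matrix and $K$ is a smooth nondegenerate positive semidefinite graphon. Theorem \ref{thm:net} shows that $P$ is uniquely solvable exactly when $M$ satisfies Rosen's condition on each strongly connected component. In this class, unique solvability alone makes the projection iteration of \citet{GHKY} converge.
\item \emph{Cooperation and dynamics.} In the settings of Theorems \ref{thm:block} and \ref{thm:net}, unique solvability under competition implies unique solvability under cooperation (Theorem \ref{thm:mne}). If firms commit to production plans, time supplies the second dimension. For stable time-invariant analytic models of finite rank with nondegenerate own-market effects, Theorem \ref{thm:dyn} characterizes uniqueness on all horizons by an inequality in the frequency domain.
\end{itemize}

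The earlier converse results known to us either assume symmetry or vary more of the model. For even interaction potentials on the torus, failure of monotonicity produces a phase transition \citep{CGPS}, but the argument uses an energy, which a nonsymmetric game lacks. \citet{Harks} ties uniqueness to monotonicity for whole classes of atomic splittable congestion games. \citet{MU} give a sufficient condition and a different necessary condition for uniqueness under all information structures. For matrices, \citet{Kraaij} characterizes diagonal stability by the principal minors of all Hadamard products with positive semidefinite matrices. Sufficient conditions of both the monotone and the principal-minor type for network games are given by \citet{PO}. In the present paper the kernel and the strategy set are fixed, and the test directions have to be produced by the density constraint itself.

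The main tool is that a generic member of a finite-dimensional space of analytic functions of several variables, if it changes sign, is determined by its sign up to a factor. For trigonometric polynomials this is familiar from signal processing \citep{CO}. We prove a local analytic version, in the spirit of Bertini's theorem, and use it to turn a negative integral $\ip z{Pz}$ into a pointwise reversal of signs.

Section 2 sets up the games. Section 3 treats NNEs, Section 4 treats MNEs, and Section 5 treats production plans. Section 6 lists the questions that remain.

\section{Preliminaries}
As in \citet{GHKY}, let $u_i\in U$ be the density of firms in market $i$ on $[0,T]$. The demand $X_i$ and the cost $V_i$ of each strategy are given by
$$
\dot X_i=A_iX_i+\sum_{j\in N}B_{ij}u_j+f_i,\quad X_i(0)=\xi_i,\qquad
V_i=\alpha_i+\eps u_i+\int_0^T(E_iX_i+F_iu_i)\,dt+G_iX_i(T).
$$
We take $A_i,E_i,G_i$ scalar, $B_{ij},F_i$ integral operators with continuous kernels, and $\alpha_i,\xi_i,f_i(t)\in H$, all continuous in $t$. Let $\dot Y_i=-E_i-Y_iA_i$ and $Y_i(T)=G_i$. Differentiating $Y_iX_i$, as in \citet[Theorem 3.3]{GHKY}, gives \eqref{cost} with
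$$
P_{ij}=\int_0^T(Y_iB_{ij}+\delta_{ij}F_i)\,dt,\qquad Q_i=\alpha_i+Y_i(0)\xi_i+\int_0^TY_if_i\,dt .
$$
As $\alpha$ varies, $Q$ ranges over $H^n$. For $\eps>0$ we study two problems.

\begin{prob}\label{NNE}
Find an NNE, that is, $u\in U^n$ with $\ip{v-u_i}{V_i}\ge0$ for all $v\in U$ and $i\in N$. Equivalently, for some constants $\kappa_i$, we have $V_i\ge\kappa_i$ a.e., with equality a.e.\ on $\{u_i>0\}$.
\end{prob}

\begin{prob}\label{MNE}
Find an MNE, that is, $u\in U^n$ such that each $u_i$ minimizes the total cost $\ip{u_i}{V_i}$ over $U$ when the other densities are fixed.
\end{prob}

\begin{remark}
Since $\Omega$ is isomorphic to an interval as a measure space, Problem \ref{NNE} is an instance of the variational inequality in \citet[Problem 3.2]{GHKY}. We regard $V$ as a cost in both problems, so the negative definiteness assumed there for MNEs becomes positive definiteness here.
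\end{remark}

Our multiplicity results allow other forms of congestion. A \emph{penalty} is a convex lower semicontinuous function $\cR:\cM\to[0,\infty]$ that is finite on a dense set. For continuous $Q$ and $\eps\ge0$, an \emph{$\eps\cR$-equilibrium} is a $\mu\in\cM^n$ such that each $\mu_i$ minimizes
$$\nu\mapsto\ip\nu{Q_i+(P\mu)_i}+\eps\cR(\nu)\qquad(0\cdot\infty=0).$$
For $\cR=\frac12\|\cdot\|_H^2$ and $\eps>0$ these are the NNEs. For $\eps=0$ we take them as the definition of NNEs.

\begin{defn}
A kernel $P$ has \emph{robust multiplicity} if there is a nonempty open set $\mathcal O\subset C(\Omega)^n$ with the following property. For every penalty $\cR$ there is $\eps_0>0$ such that at least three $\eps\cR$-equilibria exist whenever $Q\in\mathcal O$ and $0\le\eps\le\eps_0$.
\end{defn}

\begin{lemma}\label{lem:diff}
For $\eps>0$ and $Q\in H^n$, an NNE exists. If $z$ is the difference of two NNEs, then there are constants $\lambda_i$ with
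\begin{equation}\label{diff}
z_i\big((Pz)_i-\lambda_i\big)\le-\eps z_i^2\quad\text{a.e.}
\end{equation}
If $z_i\ne0$, then $\lambda_i=(Pz)_i(o_i)$ for some $o_i\in\Omega$.
\end{lemma}
\begin{proof}
The NNEs are the fixed points of $u\mapsto\mathcal P_{U^n}(-(Pu+Q)/\eps)$, where $\mathcal P_{U^n}$ is the metric projection. The set $P(U^n)$ is relatively compact in $C(\Omega)^n$, so Schauder's theorem applies. For two NNEs, complementarity gives $(u_i-u_i')\big((V_i-\kappa_i)-(V_i'-\kappa_i')\big)\le0$, which is \eqref{diff}. A nonzero $z_i$ takes both signs. Hence so does the continuous function $(Pz)_i-\lambda_i$, and $\Omega$ is connected.
\end{proof}

\begin{defn}\label{def:BR}
Let $b_{ij}$ be bilinear forms on $\mathcal E_i\times\mathcal E_j$, for real vector spaces $\mathcal E_i$, and put $\sigma_i(z)=\sum_jb_{ij}(z_i,z_j)$. Draw an arc $j\to i$ if $b_{ij}\neq0$. A \emph{component} is a strongly connected component of this graph. We consider two conditions.
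\begin{itemize}
\item[(B)] For every $z\ne0$ there is $i$ with $z_i\ne0$ and $\sigma_i(z)\ge0$.
\item[(R)] For every component $I$ there are $r_i>0$ with $\sum_{i,j\in I}r_ib_{ij}(z_i,z_j)\ge0$ for all $z$.
\end{itemize}
For a kernel we use the forms $\ip{z_i}{P_{ij}z_j}$ on $\cZ$. For a matrix we use the forms $M_{ij}z_iz_j$ on $\R$.
\end{defn}

Condition (R) is the semidefinite form of Rosen's condition, and (B) is the block $P_0$ property of \citet{FP}. For $n=1$ both say that $P$ is monotone. The separation argument in part (iii) below is classical for matrices \citep{BBP}.

\begin{lemma}\label{lem:weights}
(i) A kernel satisfying (B) is uniquely solvable. (ii) Condition (R) implies (B). (iii) Condition (B) implies (R) if, for each component $I$, the cone $\Sigma_I=\{(\sigma_i(z))_{i\in I}:z_j=0\text{ for }j\notin I\}$ has convex closure.
\end{lemma}
\begin{proof}
(i) Integrating \eqref{diff} gives $\sigma_i(z)\le-\eps\|z_i\|^2$ for all $i$, so $z=0$.

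(ii) Among the components on which $z\neq0$, choose one, $I$, that receives no arc from the others. Then $\sum_{i\in I}r_i\sigma_i(z)\ge0$, and the terms with $z_i=0$ vanish.

(iii) By (B), the closure of $\Sigma_I$ misses the open negative orthant. Separation gives the inequality in (R) with $r\ge0$ and $r\ne0$. Suppose $r_j=0<r_i$. For $z$ supported on $\{i,j\}$, the inequality reads $b_{ii}(z_i,z_i)+b_{ij}(z_i,z_j)\ge0$, which forces $b_{ij}=0$. Strong connectivity therefore gives $r>0$.
\end{proof}

\section{Uniqueness and Multiplicity of NNEs}
\subsection{An Alternative for Continuous Kernels}
Given base points $o_1,\dots,o_n\in\Omega$, define a kernel on $N\times\Omega$ by
$$\widehat P\big((i,x),(j,y)\big)=\ip{\delta_x-\delta_{o_i}}{P_{ij}(\delta_y-\delta_{o_j})}.$$
A \emph{minor} of $P$ is a determinant $\det[\widehat P(\xi_a,\xi_b)]_{a,b=1}^p$, for any base points and any $\xi_1,\dots,\xi_p\in N\times\Omega$. A \emph{reversal} is a nonzero finitely supported $z\in\cZ^n$ for which there are constants $\lambda_i$ with
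$$z_i(\{x\})\big((Pz)_i(x)-\lambda_i\big)<0\quad\text{at every atom $x$ of every $z_i$.}$$
The next theorem transfers the finite-dimensional principal-minor theory to our setting. It uses the normal map of \citet{Robinson} and the usual count of indices.

\begin{thm}\label{thm:alt}
If all minors of $P$ are nonnegative, then $P$ is uniquely solvable and has no reversal. Otherwise $P$ has robust multiplicity, and in particular is not uniquely solvable.
\end{thm}
\begin{proof}
Assume that the minors are nonnegative. Let $z$ be a reversal or a difference of two NNEs. In both cases, as in Lemma \ref{lem:diff}, we can choose base points with $(Pz)_i(o_i)=\lambda_i$ whenever $z_i\ne0$. Put $\psi(i,x)=(Pz)_i(x)-(Pz)_i(o_i)$. Then $z=-\psi\,\omega$ for a finite nonnegative measure $\omega$ on $N\times\Omega$. This measure is atomic in the first case and has density at most $1/\eps$ in the second. Thus
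$$\psi+\int\widehat P(\cdot,\xi)\psi(\xi)\,\omega(d\xi)=0 .$$
By Fredholm's theorem \citep[Section 3.4]{AGZ}, this equation has only the zero solution if
$$1+\sum_{p\ge1}\frac1{p!}\int\det[\widehat P(\xi_a,\xi_b)]_{a,b=1}^p\,d\omega^{\otimes p}\neq0 .$$
The left side is at least one. So $\psi=0$ and $z=0$, which proves the first assertion.

Now assume that some minor is negative. Its points are distinct and differ from the base points of their markets.

\emph{Step 1: a finite game.} Let $S_i$ consist of $o_i$ and the points of the minor that belong to market $i$, and let $S$ be the disjoint union of the $S_i$. Let $\Delta\subset\R^S$ be the product of the simplices over the $S_i$, viewed also as a subset of $\cM^n$. Denote by $\pi$ the Euclidean projection onto $\Delta$, and by $\bar P$ the restriction of $P$ to $S\times S$. The map
$$\Xi(w)=\bar P\pi(w)+w-\pi(w)$$
is affine on each of the finitely many polyhedral cells of $\pi$. It differs from the identity by a bounded map, so it has degree one. On the open set where $\pi(w)$ lies in the relative interior of $\Delta$, its Jacobian determinant is that of the compression of $\bar P$ to the tangent space of $\Delta$. This has the sign of our minor.

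Choose $-q$ in the image of this open set, avoiding the images of the cell boundaries and of the singular cells. The solutions of $\Xi(w)=-q$ have indices $\pm1$ with sum one, and one index is $-1$. So there are three solutions $w^1,w^2,w^3$, with invertible Jacobians $J_1,J_2,J_3$. The points $\pi(w^k)$ are distinct, because $w^k=\pi(w^k)-\bar P\pi(w^k)-q$. Fix $\rho>0$ such that these points are more than $4\rho$ apart and $\pi$ is affine on each closed ball $B_k$ of radius $\rho$ about $w^k$. Fix $0<\eta\le\rho$ with $\eta\|J_k^{-1}(\bar P-I)\|\le\rho$ for all $k$.

\emph{Step 2: the costs.} For $x\in S_i$ choose $\chi_{i,x}\in C(\Omega)$ equal to one at $x$ and zero on the rest of $S_i$. For $\mu,\nu\in\cM^n$ put
$$m(\nu)=(\ip{\nu_i}{\chi_{i,x}})_{i,x}\in\R^S,\qquad W(\nu)=\sum_i\ip{\nu_i}{\operatorname{dist}(\cdot,S_i)},$$
$$\Psi_{w,\mu}(\nu)=\tfrac12|m(\nu)-w|^2+LW(\nu)+\big[\ip\nu{P\mu}-m(\nu)\cdot\bar Pm(\mu)\big].$$
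The bracket is continuous, and it vanishes when $W(\mu)=W(\nu)=0$. We claim that the following holds for large $L$. If $w\in\bigcup_kB_k$, $W(\mu)\le L^{-1/2}$ and $\Psi_{w,\mu}(\nu)\le\min\Psi_{w,\mu}+1/L$, then
\begin{equation}\label{near}
W(\nu)\le L^{-1/2},\qquad|m(\nu)-\pi(w)|\le\eta .
\end{equation}
Indeed, comparison with the competitor $\pi(w)$ shows that $LW(\nu)$ is bounded independently of $L$. It also shows that every limit point of such triples $(w,\mu,\nu)$ as $L\to\infty$ satisfies $\nu\in\Delta$ and $|m(\nu)-w|\le|\pi(w)-w|$, hence $m(\nu)=\pi(w)$. The claim follows by compactness.

Fix such an $L$, and let $\mathcal O$ consist of the costs
$$Q_i=\sum_{x\in S_i}q_{i,x}\chi_{i,x}+L\operatorname{dist}(\cdot,S_i)+e_i,\qquad e_i\in C(\Omega),\quad\|e_i\|_\infty<\frac1{4nL}.$$
Let $\cR$ be a penalty. The functions $\Psi_{w,\mu}$ are equicontinuous on the compact set $\cM^n$. So one finite set, on which $\sum_i\cR(\nu_i)$ is finite, contains a minimizer of each of them up to $1/(4L)$. Choose $\eps_0>0$ with $\eps_0\sum_i\cR(\nu_i)\le1/(4L)$ on this set. For $0\le\eps\le\eps_0$, every minimizer of
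\begin{equation}\label{aux}
\ip\nu{Q+P\mu}+\eps\sum_i\cR(\nu_i)+\tfrac12|m(\nu)-w|^2-m(\nu)\cdot(\bar Pm(\mu)+q)
\end{equation}
minimizes $\Psi_{w,\mu}$ up to $1/L$, because \eqref{aux} equals $\Psi_{w,\mu}(\nu)+\ip\nu e+\eps\sum_i\cR(\nu_i)$.

\emph{Step 3: three fixed points.} The set
$$\mathcal C_k=\{(w,\mu)\in B_k\times\cM^n:|m(\mu)-\pi(w)|\le\eta,\ W(\mu)\le L^{-1/2}\}$$
is nonempty, compact and convex. For $(w,\mu)\in\mathcal C_k$ let
$$w'=w-J_k^{-1}\big(\bar Pm(\mu)+w-m(\mu)+q\big)=w^k-J_k^{-1}(\bar P-I)\big(m(\mu)-\pi(w)\big)\in B_k .$$
Assign to $(w,\mu)$ all pairs $(w',\nu)$ such that $\nu$ minimizes \eqref{aux} with $w'$ in place of $w$. By \eqref{near}, this maps $\mathcal C_k$ into itself. The values are nonempty and convex, and the graph is closed. The Kakutani--Fan--Glicksberg theorem gives a fixed point.

At the fixed point $\bar Pm(\mu)+q=m(\mu)-w$, so the last two terms of \eqref{aux} equal $\frac12|m(\nu)-m(\mu)|^2$ plus a constant. This term is of second order along segments starting at $\mu$. By convexity, $\mu$ minimizes the first two terms alone, so it is an $\eps\cR$-equilibrium. Finally, $|m(\mu)-\pi(w^k)|\le2\rho$, so the three equilibria are distinct.
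\end{proof}

\subsection{Kernels of Finite Rank}
Reversals will be constructed from the following two lemmas.

\begin{lemma}\label{lem:sep}
Let $\cG\subset C(\Omega)$ be finite-dimensional, $h\in C(\Omega)$ and $\ell\in\cG^*$. Suppose that $\ell(\gamma)<0$ for every nonzero $\gamma\in\cG$ with $\gamma h\ge0$. Then $\ell$ is represented by a finitely supported measure $z$ with $z(\{x\})h(x)<0$ at every atom. The atoms can be chosen so that their evaluations span $\cG^*$.
\end{lemma}
\begin{proof}
Consider the convex cone in $\cG^*$ generated by the functionals $-h(x)\delta_x$. If $\ell$ were not an interior point, separation would give $\gamma\ne0$ with $\gamma h\ge0$ and $\ell(\gamma)\ge0$. So $\ell$ is interior, and it stays in the cone after we subtract a small positive combination of generators that form a basis.
\end{proof}

We say that a family of analytic functions \emph{depends on two variables} if two of its members have linearly independent gradients at some point of $O$. This then holds on a dense open subset of $O$, and it requires $d\ge2$.

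\begin{lemma}\label{lem:sign}
Let $\cF$ be a finite-dimensional space of analytic functions that contains the constants and depends on two variables. There is an open set $\cD\subset\cF$ such that:
\begin{itemize}
\item[(i)] if $h\in\cD$, $\gamma\in\cF$ and $\gamma h\ge0$ on $\Omega$, then $\gamma=ch$ for some $c\ge0$;
\item[(ii)] the closure of $\cD$ contains every $h\in\cF$ with a zero in $\Omega$. In particular, $\cD+\R$ is open and dense in $\cF$.
\end{itemize}
\end{lemma}
\begin{proof}
A member of $\cF$ with a zero in $\Omega$ can be approximated by some $h_0\in\cF$ with $h_0(x^*)=0$ and $\nabla h_0(x^*)\ne0$, where $x^*\in O$ is a point at which the gradients of $\cF$ span at least a plane. It suffices to prove (i) on a dense open subset of a neighborhood $\mathcal U$ of $h_0$.

Say $\partial_dh_0(x^*)\ne0$. For $h\in\mathcal U$, use $s=(x_1,\dots,x_{d-1})$ and $t=h(x)$ as coordinates near $x^*$, with $s$ in a fixed small ball. The change of coordinates is jointly analytic in $(h,s,t)$. Expand $\gamma\in\cF$ as $\sum_kc_k(\gamma,h)(s)\,t^k$, and put
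$$\cF_h^k=\{\gamma\in\cF:c_j(\gamma,h)=0\text{ for }j<k\},\qquad L_k=\{c_k(\gamma,h):\gamma\in\cF_h^k\}.$$
By unique continuation, $\cF_{h_0}^{k_0}=0$ for some $k_0$. The dimensions of the spaces $\cF_h^k$ are upper semicontinuous in $h$. So, after shrinking $\mathcal U$, we have $\cF_h^{k_0}=0$ on $\mathcal U$, and all these dimensions are locally constant on a dense open subset of $\mathcal U$. Fix $h$ in this subset. We claim that
\begin{equation}\label{mult}
L_k\cdot L_0\subset L_{k-1}\qquad(k\ge1).
\end{equation}

Let $\gamma\in\cF_h^k$ and $v\in\cF$. For small $\tau$, the space $\cF^k_{h+\tau v}$ is cut out by a fixed number of independent linear equations that depend analytically on $\tau$. Hence there is an analytic curve $\gamma_\tau\in\cF_{h+\tau v}^k$ with $\gamma_0=\gamma$. Near the hypersurface $\{t=0\}$ we can write $\gamma_\tau=\rho_\tau(h+\tau v)^k$, with $\rho_\tau(x)$ analytic in $(\tau,x)$. Differentiating at $\tau=0$ gives
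$$\dot\gamma=h^{k-1}(k\rho_0v+\dot\rho\,h)\in\cF .$$
Thus $\dot\gamma\in\cF_h^{k-1}$ and $c_{k-1}(\dot\gamma,h)=k\,c_k(\gamma,h)\,c_0(v,h)$. This proves \eqref{mult}.

The space $L_0$ contains $1$. It also contains a nonconstant function, because some gradient is not parallel to $\nabla h$. If $\rho\in L_1$, then all powers of $\rho$ lie in the finite-dimensional space $L_0$. So $\rho$ takes finitely many values and is constant. Thus $L_1=\R$. Now $L_2L_0\subset\R$ forces $L_2=0$, and $L_k\subset L_{k-1}$ gives $L_k=0$ for all $k\ge2$. It follows that $\cF_h^2=\cF_h^{k_0}=0$ and $\cF_h^1=\R h$.

Finally, if $\gamma h\ge0$, then $\gamma$ vanishes on $\{t=0\}$, where $h$ changes sign. So $\gamma\in\cF_h^1$, and (i) follows.
\end{proof}

\begin{assumption}\label{ass:rank}
$P_{ij}(x,y)=\Phi_i(x)^\top C_{ij}\Phi_j(y)$, where each $\Phi_i:\Omega\to\R^{m_i}$ is analytic and depends on two variables, its components together with $1$ are linearly independent, and each $C_{ii}$ is invertible.
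\end{assumption}

\begin{thm}\label{thm:block}
Under Assumption \ref{ass:rank}, $P$ is uniquely solvable if and only if it satisfies (B). For $n=1$ this means that $P$ is monotone, and for $n=2$ it is equivalent to (R). If (B) fails, $P$ has robust multiplicity.
\end{thm}
\begin{proof}
Sufficiency is Lemma \ref{lem:weights}(i). Suppose that (B) fails at $z$, and put $I=\{i:z_i\ne0\}$ and $a_i=\int\Phi_i\,dz_i$. Then $a$ is supported on $I$, and
\begin{equation}\label{neg}
a_i\cdot(Ca)_i<0\qquad(i\in I).
\end{equation}
Let $\cF_i$ be the span of $1$ and the components of $\Phi_i$, and let $\cD_i$ be given by Lemma \ref{lem:sign}. For $i\in I$ the linear map $(a_j)_{j\in I}\mapsto(Ca)_i$ is onto, so the preimage of a dense open set is dense and open. After a small change of $(a_j)_{j\in I}$ that preserves \eqref{neg}, there are therefore constants $\lambda_i$ with
$$h_i=\Phi_i\cdot(Ca)_i-\lambda_i\in\cD_i\qquad(i\in I).$$
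Define $\ell_i\in\cF_i^*$ by $\ell_i(1)=0$ and $\ell_i(\Phi_i)=a_i$. Then $\ell_i(h_i)<0$. By Lemmas \ref{lem:sign}(i) and \ref{lem:sep}, $\ell_i$ is represented by a finitely supported $z_i'$ whose atoms have the sign opposite to $h_i$. Put $z_i'=0$ for $i\notin I$. Then $(Pz')_i-\lambda_i=h_i$ for $i\in I$, so $z'$ is a reversal. Theorem \ref{thm:alt} gives robust multiplicity.

For $n=2$, use Lemma \ref{lem:weights} and the theorem of \citet{Dines} that the joint range of two real quadratic forms is convex.
\end{proof}

For one market the invertibility assumption can be removed. Any finite sum of products of analytic functions can be written, after elimination of dependent terms, as
\begin{equation}\label{normal}
P(x,y)=f(x)\cdot g(y)+p_1(x)+p_2(y),\qquad f,g:\Omega\to\R^m,
\end{equation}
where the spaces $\cF=\operatorname{span}(1,f_1,\dots,f_m)$ and $\cG=\operatorname{span}(1,g_1,\dots,g_m)$ have dimension $m+1$. We call them the column and row spaces of $P$. Put $F=(1,f)$, $G=(1,g)$ and $D_F(x_0,\dots,x_m)=\det(F(x_0),\dots,F(x_m))$, and define $D_G$ likewise. By analyticity, the values of $F$ on any open set span $\R^{m+1}$, and so do those of $G$.

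The next lemma fails on an interval, where any two Chebyshev systems of equal size have determinants of constant sign. It is a relative of the theorem of \citet{Mairhuber} that nontrivial Chebyshev systems do not exist on plane domains.

\begin{lemma}\label{lem:proj}
Suppose that the components of $(f,g)$ depend on two variables and that $D_FD_G\ge0$. Then $\cG=r\cF$ for some analytic $r>0$ on $\Omega$, and $\cF$ depends on two variables.
\end{lemma}
\begin{proof}
\emph{Step 1: $df$ or $dg$ has rank at least two somewhere.} Otherwise, on some open set both have rank one and different kernels. There we can choose $x_0,x_1$ and a direction $e$ with $f(x_0)=f(x_1)$, $g(x_0)\ne g(x_1)$ and $\partial_ef(x_0)\ne0$. The pairs $(\partial_eF(x_0),F(x_1))$ and $(G(x_0),G(x_1))$ are each linearly independent. So, for generic $x_2,\dots,x_m$, the function $D_F$ changes sign as $x_0$ moves along $e$, while $D_G\ne0$. This contradicts the hypothesis. The relation $\cG=r\cF$ is symmetric, so in proving it we may assume that $df$ has rank at least two at a point $x^*$. In particular $m\ge2$.

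\emph{Step 2: reduction to the projective plane.} For $(x_3,\dots,x_m)$ in a dense open set, the vectors $G(x_3),\dots,G(x_m)$ are independent, and $F(x_3),\dots,F(x_m)$ form a basis together with $F(x^*)$ and two fixed partial derivatives of $F$ at $x^*$. Fix such a tuple. Let $\bar F$ and $\bar G$ be the maps into $\R^3$ obtained from $F$ and $G$ by factoring out their values at $x_3,\dots,x_m$. The values of each on any open set span $\R^3$. On some small ball $B\subset O$ neither map vanishes, and $[\bar F]:B\to\R P^2$ is a submersion into an affine chart.

Let $x_0,x_1,x_2\in B$ have collinear images under $[\bar F]$. Small movements of these points give triangles of both orientations, so $D_F$ takes both signs nearby. Hence $D_G=0$, and the images under $[\bar G]$ are collinear too. Letting $x_2$ vary, we see that $[\bar F(x_0)]=[\bar F(x_1)]$ implies $[\bar G(x_0)]=[\bar G(x_1)]$. Thus $[\bar G]=\Theta\circ[\bar F]$ for an analytic map $\Theta$ that preserves collinearity.

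The map $\Theta$ has rank two somewhere. Otherwise it would have constant rank at most one on some disc. The image of a smaller disc would lie in the image of a segment, hence in a line, contrary to the spanning property of $\bar G$. We now use the local fundamental theorem of projective geometry: a continuous injection of a connected open subset of $\R P^2$ into $\R P^2$ that preserves collinearity is a projective transformation \citep{Shiffman}. It gives $\bar G=\rho A\bar F$ on a smaller ball, with an invertible matrix $A$ and a scalar function $\rho$. For $x_0,x_1,x_2$ in that ball,
$$D_G=\text{const}\cdot\rho(x_0)\rho(x_1)\rho(x_2)\,D_F .$$

\emph{Step 3: the common factor.} The last formula implies
\begin{equation}\label{cross}
D_G(x,\mathbf y)D_F(x,\mathbf y')\cdot D_F(x',\mathbf y)D_G(x',\mathbf y')=D_F(x,\mathbf y)D_G(x,\mathbf y')\cdot D_G(x',\mathbf y)D_F(x',\mathbf y')
\end{equation}
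for $\mathbf y=(x_1,x_2,\dots,x_m)$ and $\mathbf y'=(x_1',x_2,\dots,x_m)$, when $x,x',x_1,x_1',x_2$ lie in that ball. By analyticity in these five points and continuity in the others, \eqref{cross} holds throughout $O$. By antisymmetry, it holds whenever $\mathbf y$ and $\mathbf y'$ differ, up to order, in one entry.

Choose $y_0,\dots,y_m\in O$ at which $D_FD_G\ne0$, and let $\mathbf y^a$ be this tuple with $y_a$ omitted. The functions $h_a=D_F(\cdot,\mathbf y^a)$ form a basis of $\cF$, and the functions $\gamma_a=D_G(\cdot,\mathbf y^a)$ form a basis of $\cG$. By \eqref{cross}, the nonzero functions $\gamma_ah_0$ and $h_a\gamma_0$ are proportional. So $\cG=r\cF$ on a dense open set, with $r=\gamma_0/h_0$. Both spaces contain $1$, so $r$ extends to a member of $\cG$ and $1/r$ to a member of $\cF$. Hence $r$ has no zero in $\Omega$, and we may take $r>0$.

Finally, $\cG=r\cF$ shows that each $g_a$ is a quotient of members of $\cF$. So $df$ has the same rank as $d(f,g)$.
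\end{proof}

\begin{thm}\label{thm:one}
Let $n=1$, and let $P$ be an analytic kernel \eqref{normal} such that the components of $(f,g)$ depend on two variables. Then $P$ is uniquely solvable if and only if there is a continuous $r>0$ on $\Omega$ with
\begin{equation}\label{weighted}
\int_\Omega r(x)\big[(Pz)(x)-(Pz)(o)\big]\,z(dx)\ge0\qquad\text{for all }z\in\cZ,\ o\in\Omega .
\end{equation}
If $\cF=\cG$, then $P$ is uniquely solvable if and only if it is monotone. When the relevant condition fails, $P$ has robust multiplicity.
\end{thm}
\begin{proof}
For sufficiency, multiply \eqref{diff} by $r$ and integrate. Monotonicity is the case of constant $r$.

Conversely, let $P$ be uniquely solvable. The minor with base point $x_0$ and points $x_1,\dots,x_m$ equals $D_FD_G$. By Theorem \ref{thm:alt} and Lemma \ref{lem:proj}, we have $\cG=r\cF$ with $r>0$, and Lemma \ref{lem:sign} applies to $\cF$.

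For $h=a\cdot f-\lambda\in\cF$, define $\ell_a\in\cG^*$ by $\ell_a(1)=0$ and $\ell_a(g)=a$. If $h\in\cD$, the nonzero $\gamma\in\cG$ with $\gamma h\ge0$ are the positive multiples of $rh$. If we had $\ell_a(rh)<0$, Lemma \ref{lem:sep} would give a reversal, since $Pz-h$ is constant for every $z$ representing $\ell_a$. So $\ell_a(rh)\ge0$ on $\cD$. By Lemma \ref{lem:sign}(ii) and continuity, this holds for every $h\in\cF$ with a zero in $\Omega$. Taking $a=\int g\,dz$ and $h=Pz-(Pz)(o)$ gives \eqref{weighted}.

If $\cF=\cG$, all powers of $r$ lie in $\cF$, so $r$ is constant. The last assertion follows from Theorem \ref{thm:alt}.
\end{proof}

\begin{example}\label{ex:one}
The first kernel in Example \ref{ex:intro} has $\Phi=(x,x^2)$ and $C=\left(\begin{smallmatrix}1&3\\0&1\end{smallmatrix}\right)$. It is not monotone, since $a\cdot Ca=-1$ for $a=(1,-1)$. Its minors of order one are $(x-o)^2(1+3s+s^2)$ with $s=x+o>0$. Those of order two are squares, and the others vanish. So it is uniquely solvable, and dependence on two variables cannot be omitted from Theorems \ref{thm:block} and \ref{thm:one}. The second kernel has $\Phi=(x,x^2,x')$ and is not monotone either. It has robust multiplicity by Theorem \ref{thm:block}.

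The weight in \eqref{weighted} cannot be omitted either. Let $P(x,y)=x\cdot y/(2+y_1)$ on $[0,1]^2$. Take $g(y)=y/(2+y_1)$ and $r=1/(2+x_1)=(1-g_1)/2$. With $a=\int g\,dz$, the integral in \eqref{weighted} is $|a|^2+\frac12a_1(a\cdot o)\ge0$. But $x_1\notin\cG$, so some $z\in\cZ$ has $a=(1,0)$ and $\ip z{Pz}=\int x_1\,dz=-1$.
\end{example}

\begin{cor}\label{cor:mfg}
Let $k$ be a real trigonometric polynomial on $\mathbb T^d$, not necessarily even, whose frequencies do not lie on one line. The system
$$-\nu\Delta v+\tfrac12|\nabla v|^2+\lambda=Q+k*m,\qquad\nu\Delta m+\operatorname{div}(m\nabla v)=0,\qquad m>0,\quad\int m=1,\quad\int v=0$$
has at most one classical solution $(v,m,\lambda)$ for every smooth $Q$ and every $\nu>0$ if and only if $\operatorname{Re}\widehat k(\xi)\ge0$ for all $\xi\ne0$.
\end{cor}
\begin{proof}
The condition says that $k(x-y)$ is monotone, so sufficiency is the uniqueness theorem of \citet{LL}. Both $\cF$ and $\cG$ are spanned by $1$ and the sines and cosines with the frequencies of $k$, and they depend on two variables. If the condition fails, Theorem \ref{thm:one} gives robust multiplicity. Choose a smooth $Q\in\mathcal O$, the penalty $\cR(m)=\int|\nabla\sqrt m|^2$, and a small $\eps=2\nu^2$. For each of the three equilibria, $\sqrt m$ is the smooth positive ground state of $-2\nu^2\Delta+Q+k*m$. Its eigenvalue $\lambda$ and $v=-\nu\log m+\text{const}$ solve the system.
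\end{proof}

\subsection{Networks with a Smooth Graphon}
\begin{assumption}\label{ass:net}
$P_{ij}=M_{ij}K$, where $M$ is a real $n\times n$ matrix and $K$ is symmetric and monotone. For some $o\in O$, the function $K$ is $C^\infty$ near $(o,o)$, and the matrix $\big(\partial_x^\alpha\partial_y^\beta K(o,o)\big)_{1\le|\alpha|,|\beta|\le k}$ is positive definite for every $k$.
\end{assumption}

The product form arises when all $B_{ij}$ and $F_i$ are multiples of one graphon. The conditions on $K$ hold for $e^{-|x-y|^2}$. More generally, they hold for $\int_{\R^d}e^{i\xi\cdot(x-y)}w(\xi)\,d\xi$ whenever $w\ge0$ is even, nonzero and has finite moments, because a nonzero polynomial has positive norm in $L^2(w)$.

\begin{thm}\label{thm:net}
Let $d\ge2$, and let Assumption \ref{ass:net} hold. Then $P$ is uniquely solvable if and only if $M$ satisfies (R), that is, for each component $I$ there is a positive diagonal matrix $R$ with
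$$RM_{II}+M_{II}^\top R\succeq0 .$$
Otherwise $P$ has robust multiplicity.
\end{thm}
\begin{proof}
The matrix $(\ip{z_i}{Kz_j})$ is symmetric and positive semidefinite. So (R) for $M$ implies (R) for $P$, and Lemma \ref{lem:weights} gives sufficiency. Suppose now that (R) fails for $M$. We construct a reversal near $o$, which we take to be the origin.

\emph{Step 1: a Gram matrix.} Condition (R) also fails for the forms $M_{ij}\,p_i\cdot p_j$ on $\R^n$. Their cones $\Sigma_I$ are linear images of cones of positive semidefinite matrices, hence convex. By Lemma \ref{lem:weights}(iii), there are a nonempty $I\subset N$ and vectors $p_i\in\R^n$ with
\begin{equation}\label{gram}
\sum_{j\in I}M_{ij}\,(p_i,p_j)<0\qquad(i\in I),
\end{equation}
where $(\cdot,\cdot)$ is the inner product. From now on all market indices lie in $I$.

Put $k=n$. Let $\Pi$ be the space of polynomials of degree at most $k$ without constant term, and let $\gamma^{\rm top}$ denote the part of degree $k$ of a polynomial $\gamma$. Define $J:\Pi^*\to\Pi$ by
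$$(J\ell)(x)=\sum_{1\le|\alpha|,|\beta|\le k}\frac{\partial_x^\alpha\partial_y^\beta K(0,0)}{\alpha!\,\beta!}\,x^\alpha\,\ell(y^\beta).$$
By assumption, $(p,p')=(J^{-1}p)(p')$ is an inner product on $\Pi$. Since $d\ge2$, the homogeneous polynomials of degree $k$ form a space of dimension greater than $n$. We may therefore take the $p_i$ in \eqref{gram} to be such polynomials.

\emph{Step 2: a polynomial model.} Apply Lemma \ref{lem:sign} to $\cF=\R+\Pi$ on the closed unit ball. By \eqref{gram}, each row of $M_{II}$ is nonzero. So there are $Y_j\in\Pi$ arbitrarily close to $p_j$, and constants $\lambda_i$, with
$$h_i=\sum_jM_{ij}Y_j-\lambda_i\in\cD .$$
Replace $p_j$ by $Y_j^{\rm top}$, which preserves \eqref{gram}. The functional $\ell_i(\gamma)=(p_i,\gamma^{\rm top})$ on $\cF$ satisfies $\ell_i(1)=0$ and $\ell_i(h_i)<0$. By Lemma \ref{lem:sep}, it is represented by a measure $\zeta_i$ on a finite subset $S_i$ of the ball, where
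\begin{equation}\label{model}
\zeta_i(\{x\})\,h_i(x)<0\qquad(x\in S_i)
\end{equation}
and the evaluations at $S_i$ span $\cF^*$. Choose a linear map $\Lambda_i$ that assigns to each $\ell\in\Pi^*$ a representing measure of mass zero on $S_i$, with $\Lambda_i\ell_i=\zeta_i$. This is possible because $\ell_i\neq0$.

\emph{Step 3: shrinking the model.} Let $(D_\delta\gamma)(x)=\delta^k\gamma(x/\delta)$, so that $D_\delta\gamma\to\gamma^{\rm top}$ as $\delta\to0$. For $\ell\in\Pi^*$, let $z_i^\delta[\ell]$ be $\delta^{-k}$ times the image of $\Lambda_i(\ell\circ D_\delta)$ under $x\mapsto\delta x$. This measure has mass zero and represents $\ell$ on $\Pi$. It is supported in $\{|x|\le\delta\}$ and has total variation $O(\delta^{-k}|\ell|)$. Taylor's formula in $y$ therefore gives two facts:
\begin{itemize}
\item the terms of degrees $1$ to $k$ in the Taylor expansion of $Kz_i^\delta[\ell]$ at $0$ are $J_i^\delta\ell$, where $J_i^\delta$ is linear and $J_i^\delta=J+O(\delta)$;
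\item the derivatives of order $k+1$ of $Kz_i^\delta[\ell]$ are $O(|\ell|)$ near $0$, uniformly in $\delta$.
\end{itemize}
For small $\delta$ put $\ell_i^\delta=(J_i^\delta)^{-1}D_\delta Y_i$ and $z_i=z_i^\delta[\ell_i^\delta]$. Then $\ell_i^\delta\to J^{-1}p_i$, and so $\ell_i^\delta\circ D_\delta\to\ell_i$. Hence $z_i(\{\delta x\})$ has the sign of $\zeta_i(\{x\})$ for every $x\in S_i$. Moreover,
$$\delta^{-k}\big[(Kz_j)(\delta x)-(Kz_j)(0)\big]=Y_j(x)+O(\delta)\qquad(|x|\le1).$$
Set $z_j=0$ outside $I$, and let $\lambda_i'=(Pz)_i(0)+\delta^k\lambda_i$. Then $\delta^{-k}[(Pz)_i(\delta x)-\lambda_i']\to h_i(x)$. By \eqref{model}, $z$ is a reversal for small $\delta$. Theorem \ref{thm:alt} completes the proof.
\end{proof}

\begin{cor}\label{cor:iter}
Let $P$ be uniquely solvable in the setting of Theorem \ref{thm:net}, or of Theorem \ref{thm:block} with $n\le2$. For every $\eps>0$, the NNE is a Lipschitz function of $Q\in H^n$. For every sufficiently small $\tau>0$, the iteration $u\mapsto\mathcal P_{U^n}[u-\tau(\eps u+Pu+Q)]$ of \citet{GHKY} converges to it linearly.
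\end{cor}
\begin{proof}
Condition (R) holds. Number the components so that arcs between them go from lower to higher numbers, and multiply the weights on the $c$-th component by $\theta^c$. In the norm $\|z\|_r^2=\sum_ir_i\|z_i\|^2$, the terms that link different components are $O(\sqrt\theta)\|z\|_r^2$. For small $\theta$ and all $z\in H^n\cap\cZ^n$ we obtain
$$\sum_ir_i\ip{z_i}{\eps z_i+(Pz)_i}\ge\tfrac\eps2\|z\|_r^2 .$$
The projection onto the product $U^n$ is the same in this norm. So on $U^n$ the iteration multiplies squared distances by at most $1-\tau\eps+O(\tau^2)$, and both assertions follow.
\end{proof}

\begin{example}\label{ex:line}
Theorem \ref{thm:net} fails for $d=1$. Let $K(x,y)=\sum_{m\ge1}(xy)^m/(m!)^2$ on $[-\delta,\delta]$, which satisfies Assumption \ref{ass:net} with $o=0$. We show that $(M_{ij}K)$ is uniquely solvable if all principal minors of $M$ are positive and
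\begin{equation}\label{small}
(e^{4\delta}-1)\,\|M\|\max_{I\subset N}\|M_{II}^{-1}\|<1 .
\end{equation}
Example \ref{ex:cycle} contains such matrices that violate (R).

Let $z\in\cZ$ be supported on $k+1$ given points, and put $v_m=\int x^m\,dz/m!$. Then $z\mapsto(v_1,\dots,v_k)$ is bijective, and $K$ corresponds to the inner product of $\ell^2$. By Newton's interpolation formula, $x^m$ agrees on these points with a polynomial of degree at most $k$ whose coefficient of $x^j$ has modulus at most $\sum_l\binom ml\binom lj\delta^{m-j}=\binom mj(2\delta)^{m-j}$. Hence
$$|v_m|\le\sum_{j=1}^k\frac{(2\delta)^{m-j}}{(m-j)!}\,|v_j|\qquad(m>k).$$
By Young's inequality, $\|(v_m)_{m>k}\|\le(e^{2\delta}-1)\|(v_m)_{m\le k}\|$.

Consider a minor with $k_i$ distinct points, other than the base point, in market $i$. All other minors vanish. In the coordinates just described, its matrix is congruent to $\bigoplus_mM_{I_mI_m}+E$, where $I_m=\{i:k_i\ge m\}$ and $\|E\|\le(e^{4\delta}-1)\|M\|$. By \eqref{small}, the determinant stays positive when $E$ is added. Theorem \ref{thm:alt} applies.
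\end{example}

\section{Uniqueness and Multiplicity of MNEs}
Suppose that each $P_{ii}$ is monotone. Then the total cost of market $i$ is convex on $U$, with gradient $2\eps u_i+(\widetilde Pu)_i+Q_i$, where
$$\widetilde P_{ij}(x,y)=P_{ij}(x,y)+\delta_{ij}P_{ii}(y,x).$$
So the MNEs for $(P,\eps,Q)$ are exactly the NNEs for $(\widetilde P,2\eps,Q)$.

\begin{thm}\label{thm:mne}
\begin{itemize}
\item[(i)] Let $d\ge2$, and let Assumption \ref{ass:net} hold with all $M_{ii}\ge0$. The MNE is unique for all $Q$ and $\eps>0$ if and only if $M+\operatorname{diag}(M_{11},\dots,M_{nn})$ satisfies (R).
\item[(ii)] Let Assumption \ref{ass:rank} hold with all $C_{ii}+C_{ii}^\top$ positive definite. The MNE is unique for all $Q$ and $\eps>0$ if and only if $\widetilde P$ satisfies (B).
\item[(iii)] Under the hypotheses of Theorem \ref{thm:block} or Theorem \ref{thm:net}, if the NNE is unique for all $Q$ and $\eps>0$, then so is the MNE.
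\end{itemize}
If the condition in (i) or (ii) fails, a nonempty open set of continuous costs has at least three MNEs for all small $\eps>0$.
\end{thm}
\begin{proof}
For (i), (ii) and the last assertion, apply Theorems \ref{thm:net} and \ref{thm:block} to $\widetilde P$. In (iii), those theorems show that $P$ satisfies (B). Testing (B) on one market shows that each $P_{ii}$ is monotone. Passing from $P$ to $\widetilde P$ adds $\ip{z_i}{P_{ii}z_i}\ge0$ to $\sigma_i(z)$. So $\widetilde P$ satisfies (B), and Lemma \ref{lem:weights}(i) applies.
\end{proof}

\begin{example}\label{ex:cycle}
Let three markets form a cycle: $M=I+cS$, where $S$ is the cyclic permutation matrix and $c>0$. The principal minors of $M$ are $1$ and $1+c^3$, so they impose no restriction on $c$. By averaging over cyclic permutations, (R) holds if and only if it holds with equal weights. The smallest eigenvalue of $M+M^\top$ is $2-c$. Take the Gaussian graphon on any plane domain, however small. Then uniqueness for all data holds under both competition and cooperation if $c\le2$, under cooperation only if $2<c\le4$, and under neither if $c>4$.
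\end{example}

\section{Piecewise Constant Production Plans}
We return to a single quantity $x\in[a,b]$. Each firm now commits to a plan $\mathbf x=(x_1,\dots,x_l)\in[a,b]^l$ for $l$ periods of unit length. Thus $u_i$ is a density on plans, the congestion term acts on this density, and its marginals form a piecewise constant density in time. The private cost $Q_i(\mathbf x)$ is arbitrary and may include adjustment costs between periods.

Let $\Phi_i:[a,b]\to\R^{m_i}$ be analytic, with components that are linearly independent together with $1$. Let $w_i(t)$ be the mean of $\Phi_i$ in market $i$ at time $t$. Suppose that a finite-dimensional demand satisfies $\dot X=AX+Bw+f$, with constant matrices and $A$ Hurwitz. Let the cost rate of the quantity $x$ in market $i$ be $\Phi_i(x)\cdot(EX+Fw)_i$, with constant $E$ and $F$. The Cournot interaction of \citet{GHKY} corresponds to $\Phi_i(x)=x$. Integration over the periods gives the kernel
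\begin{equation}\label{toep}
P^l_{ij}(\mathbf x,\mathbf y)=\sum_{m,m'=1}^l\Phi_i(x_m)^\top C_{ij}(m-m')\,\Phi_j(y_{m'}),
\end{equation}
where
$$C(k)=\delta_{k0}F+\int_0^1\!\!\int_0^1\mathbf 1_{\{k+t>s\}}\,Ee^{A(k+t-s)}B\,ds\,dt\qquad(k\in\mathbb Z).$$
The sequence $C$ is summable and vanishes for $k<0$. Put $\widehat C(\theta)=\sum_kC(k)e^{-ik\theta}$, and draw an arc $j\to i$ if $C_{ij}\not\equiv0$.

\begin{thm}\label{thm:dyn}
Suppose that each $C_{ii}(0)$ is invertible. Then $P^l$ is uniquely solvable for every $l$ if and only if, for each component $I$, there is $R=\operatorname{diag}(r_iI_{m_i})_{i\in I}$ with $r_i>0$ and
\begin{equation}\label{freq}
R\,\widehat C_{II}(\theta)+\widehat C_{II}(\theta)^*R\succeq0\qquad(\theta\in\R).
\end{equation}
Otherwise $P^l$ has robust multiplicity for all large $l$.

If $\widehat C_{ii}(\theta)+\widehat C_{ii}(\theta)^*$ is positive definite for all $i$ and $\theta$, then the MNE is unique for all $l$, $Q$ and $\eps>0$ if and only if the same condition holds with each $\widehat C_{ii}$ replaced by $\widehat C_{ii}+\widehat C_{ii}^*$.
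\end{thm}
\begin{proof}
Consider the forms $b_{ij}(v_i,v_j)=\sum_{m,m'}v_i(m)^\top C_{ij}(m-m')v_j(m')$ on finitely supported sequences. By Parseval's identity, the stated condition is (R) for these forms. The forms are invariant under shifts and $C(k)\to0$, so
$$\sigma_i\big(v+v'(\cdot-k)\big)\to\sigma_i(v)+\sigma_i(v')\qquad(k\to\infty).$$
Hence each cone $\Sigma_I$ has convex closure. This argument is due to \citet{MT}. By Lemma \ref{lem:weights}, conditions (R) and (B) are equivalent for these forms.

The functions $1$ and $\Phi_i(x_m)$, $1\le m\le l$, have linearly independent components. So every sequence $v_i$ supported in $\{1,\dots,l\}$ is the moment sequence of a measure of mass zero on plans. If (B) holds for the forms, it holds for every $P^l$, and Lemma \ref{lem:weights}(i) gives unique solvability. If it fails for the forms, it fails for $P^l$ for all large $l$.

For $l\ge2$ the map $\mathbf x\mapsto(\Phi_i(x_1),\dots,\Phi_i(x_l))$ depends on two variables. The block of \eqref{toep} belonging to market $i$ is block triangular with diagonal entries $C_{ii}(0)$, hence invertible. Thus Assumption \ref{ass:rank} holds, and Theorem \ref{thm:block} gives robust multiplicity.

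The kernel $\widetilde P^l$ also has the form \eqref{toep}, with $C_{ii}(k)$ replaced by $C_{ii}(k)+C_{ii}(-k)^\top$. Under the additional hypothesis, each $P^l_{ii}$ is monotone and the new diagonal blocks are positive definite. The same argument and the reduction of Section 4 prove the assertion on MNEs.
\end{proof}

\section{Conclusions}
For the analytic kernels of finite rank and the smooth graphon networks treated here, a second strategy dimension turns uniqueness for all data into a semidefiniteness condition. In Theorems \ref{thm:net} and \ref{thm:dyn}, the only freedom left beyond ordinary monotonicity is to decompose the network and to weight the markets as Rosen did. In those two settings, the definiteness hypotheses of \citet{GHKY} are essentially the exact conditions for uniqueness as the local term tends to zero, and cooperation can only enlarge the set of uniquely solvable games.

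Three questions remain open. (i) We do not classify the kernels of infinite rank for one market, or those of networks that are not of the form $M_{ij}K$. (ii) The necessity results concern uniqueness for arbitrarily small $\eps$. It would be useful to estimate how much congestion restores uniqueness when the conditions fail. (iii) The proofs use the affine dependence of costs on densities, and we do not know which nonlinear games have the same rigidity.

\end{document}
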